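# A Sharp Second-Order Trade-off between Bias and Risk for OLS Variances under Gaussian Heteroskedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ahmed and Zaman (2014) rescale the Eicker-White variance estimator so as to minimize its maximum bias. We ask how much maximum mean squared error can be saved at a given maximum bias $b$, when the errors are independent and normal and all estimators are allowed. We prove a bound valid for every design and every sample size $T$. Under moment and leverage conditions on the design, we find the leading term of the best saving for biases of order $1/T$ and larger. Except in a degenerate case, the relative saving grows like $\sqrt b$, with a constant determined by the kurtosis and a Gini mean difference of the squared regressor, and levels off at order $T^{-1/3}$. Quadratic estimators obtain a vanishing fraction of it.

## 1. Introduction

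A robust standard error is itself an estimate, and it can mislead by being biased or by being noisy. Work on the estimator of Eicker (1963) and White (1980) has concentrated on bias; see Hinkley (1977), MacKinnon and White (1985) and Chesher and Jewitt (1987). Ahmed and Zaman (2014) proposed to judge an estimator under the least favorable variances, dividing by their upper bound. For a single regressor, they found a rescaling of Eicker-White which depends on the kurtosis of the regressor and has maximum bias of order $1/T$. Under leverage conditions the bias can be removed entirely; see Hartley, Rao and Kiefer (1969), Dobriban et al. (2018) and Kline, Saggio and Sølvsten (2020). Kauermann and Carroll (2001) showed that the kurtosis also governs the noise in Eicker-White. All of these estimators are quadratic forms in the data. We know of no earlier determination of the best combinations of maximum bias and maximum mean squared error available to an arbitrary estimator.

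This paper determines these combinations to second order, for normal errors and under the design conditions (A1) and (A2) below. Let $K_T$ be the kurtosis of the regressor. In the units of Section 2, the smallest maximum mean squared error compatible with maximum bias $b$ is

$$\frac{2K_T}{T}\left[1-\sqrt{8Gb/K_T}+o(\sqrt b)\right],$$

provided that $b$ is at least of order $1/T$ and is $o(T^{-2/3})$. Here $G$ is the limiting Gini mean difference of the squared regressor, with observations weighted by its fourth power. For larger $b$ the relative saving is a constant times $T^{-1/3}$, and we express the constant through the corresponding Lorenz curve. The two examples of Ahmed and Zaman behave very differently. With a normal regressor, their estimator can be improved by a fraction of about $4.44\,T^{-1/2}$ at no cost in maximum bias, and by no more to this order. With their three-valued regressor, no estimator improves on it by more than $O(1/T)$.

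Our lower bounds treat the Cramér-Rao inequality as a differential inequality for the bias, an idea of Hodges and Lehmann (1951). Low (1995) used it for bias-variance trade-offs, and Derumigny and Schmidt-Hieber (2023) give general bounds of that kind. The link between second-order minimax risk and a variational problem is due to Levit (1980) and Bickel (1981). Sudijono, Dobriban and Tchetgen Tchetgen (2026) obtain a second-order minimax expansion for randomized experiments. The main new steps here are the choice of a least favorable curve among the $T$ unknown variances, and the construction of an estimator which matches it uniformly over all variance configurations.

## 2. The Framework

Let $y=X\beta+\varepsilon$, where $X$ is a fixed $T\times p$ matrix of rank $p$. The errors are independent, with $\varepsilon_t\sim N(0,v_t)$. The variances are nonnegative and not all zero. Write $H=X(X'X)^{-1}X'$, $h_t=H_{tt}$, $M=I-H$ and $e=My$.

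The OLS estimate of the coefficient of interest has the form $c'y$. Put $z_t=\sqrt T c_t/\|c\|$ and $W_t=z_t^2$. For the slope in a regression on a constant and one regressor, $z$ is the standardized regressor and $h_t=(1+W_t)/T$. In general, the variance of $c'y$ is the known number $\|c\|^2$ times

$$\theta=\frac1T\sum_t W_tv_t .$$

An estimator of $\theta$ is any measurable function $\delta(y)$ with finite second moments. It may depend on $X$. Its maximum bias and maximum risk are

[1] $$MB(\delta)=\sup_{\beta,v}\frac{|E\delta-\theta|}{\max_t v_t},\qquad MR(\delta)=\sup_{\beta,v}\frac{E(\delta-\theta)^2}{\max_t v_t^2}.$$

For a scale equivariant estimator these are the maxima over $v_t\le U$, divided by $U$ and $U^2$. The estimator is not told $U$.

Let $K_T=T^{-1}\sum W_t^2\ge1$. We measure risk against the benchmark $2K_T/T$. Define the *saving* of $\delta$, and the best saving at bias $b\in[0,\infty]$, by

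[2] $$D(\delta)=1-\frac{T}{2K_T}MR(\delta),\qquad D_T(b)=\sup\{D(\delta):MB(\delta)\le b\}.$$

Our results are expressed through an artificial random variable $W$, which takes the value $W_t$ with probability $W_t^2/(TK_T)$. Call its distribution $\nu_T$.

For any distribution $\nu$ on $[0,\infty)$ with finite mean $\mu$, let $F$ and $Q$ be its distribution and quantile functions. With $W,W'$ independent draws from $\nu$, put

$$G=E|W-W'|,\qquad \Gamma(u)=\int_0^u(\mu-Q).$$

Thus $G$ is the Gini mean difference, and $\Gamma\ge0$ is $\mu$ times the gap between the diagonal and the Lorenz curve. We have $\Gamma(0)=\Gamma(1)=0$ and $\int_0^1\Gamma=G/4$. We write $\mu_T,G_T$ for the values under $\nu_T$.

The asymptotic results assume the following.

**(A1)** $K_T\to K<\infty$, $\nu_T$ converges weakly to a distribution $\nu$ with finite mean $\mu$, and $\mu_T\to\mu$.

**(A2)** $\max_t h_t\le1/4$ for large $T$, and $\sum_tW_t^2h_t=o(\sqrt T)$.

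Under (A1), $W$ is uniformly integrable. Consequently $G_T\to G$ and $\max_tW_t=o(T^{1/3})$. Both conditions hold almost surely for a constant and one nondegenerate i.i.d. regressor with a finite sixth moment. Given (A1), condition (A2) also holds whenever $\max h_t=o(T^{-1/2})$, so $p$ may grow with $T$.

We consider two regimes for the permitted bias $b_T$. Each comes with a rate $r=r_T$ and two constants $\alpha,\kappa$.

- **Regime I:** $\liminf Tb_T>0$ and $T^{2/3}b_T\to0$. Put $r=\sqrt{b_T}$, $\alpha=1$, $\kappa=0$.
- **Regime II:** $T^{2/3}b_T\to\alpha\in(0,\infty]$. Put $r=T^{-1/3}$, $\kappa=1$. This includes $b_T=\infty$.

In both regimes $b_T/r^2\to\alpha$, $Tr^3\to\kappa$, and $\tau_T=1/(r\sqrt T)$ is bounded. The letter $C$ denotes constants that do not depend on $T$ or $v$.

## 3. Risk of Quadratic Estimates

For a constant and one regressor, Ahmed and Zaman study $\delta_a=(1+a/T)T^{-1}\sum W_te_t^2$. Suppose $T>K_T+1$. They conjecture that, for every such design, $MB(\delta_a)$ is minimized at

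$$a^*=\frac{K_T+1}{1-(K_T+1)/T}.$$

This is true, for a simple reason. The bias is $\sum d_t(a)v_t$, with each $d_t$ nondecreasing in $a$. The maximum positive bias $\sum d_t^+$ is therefore nondecreasing, and the maximum negative bias $\sum d_t^-$ is nonincreasing. The larger of the two is smallest where they agree, that is, where

$$\sum_t d_t=(1+a/T)\left(1-\frac{K_T+1}{T}\right)-1=0.$$

This gives $a=a^*$.

When $K_T$ is bounded, their bias formula gives $MB(\delta_{a^*})=O(1/T)$. For $\max v_t=1$, the variance of $\delta_{a^*}$ is at most $(1+a^*/T)^22K_T/T$, since multiplication by $M$ does not increase the Frobenius norm. Hence $D(\delta_{a^*})\ge-O(1/T)$.

We will build on the unbiased estimator of Hartley, Rao and Kiefer (1969). Let $w=(W_t/T)_t$, and let $\circ$ denote the entrywise product. The estimator is

$$\hat\theta=\sum_t\omega_te_t^2,\qquad\omega=(M\circ M)^{-1}w.$$

The following calculation is standard; compare Dobriban et al. (2018).

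**Lemma 1:** Assume (A1) and (A2). For large $T$, the estimator $\hat\theta$ exists and is unbiased. Uniformly over $\max v_t=1$,

[3] $$\frac{T}{2K_T}\operatorname{Var}\hat\theta=1-c(v)+o(T^{-1/2}),\qquad c(v)=\frac{1}{TK_T}\sum_tW_t^2(1-v_t^2),$$

and $\sqrt T(\hat\theta-\theta)-T^{-1/2}\sum W_t(\varepsilon_t^2-v_t)\to0$ in $L^2$.

**Proof:** We have $M\circ M=\operatorname{diag}(1-2h_t)+H\circ H$, and $H\circ H$ is positive semidefinite, so the inverse exists. Now $\hat\theta=\varepsilon'A\varepsilon$ with $A=M\operatorname{diag}(\omega)M$, and the diagonal of $A$ is $w$. Also

$$\sum_{s,t}A_{st}^2=w'(M\circ M)^{-1}w\le\sum_tw_t^2(1+4h_t).$$

Hence $\sum_{s\ne t}A_{st}^2=o(T^{-3/2})$. Both claims follow from $\operatorname{Var}(\varepsilon'A\varepsilon)=2\sum A_{st}^2v_sv_t$. ∎

In particular $D(\hat\theta)\ge-o(r)$. No quadratic estimator does better at this order.

**Theorem 1:** Assume (A1) and either regime. If $\delta_T=y'A_Ty$ and $MB(\delta_T)\le b_T$, then $\limsup D(\delta_T)/r\le0$.

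**Proof:** Take $A_T$ symmetric and $\beta=0$, and write its diagonal entries as $W_t/T+d_t$. For $x\ge0$ put

$$B(x)=\sum_{W_t\le x}d_t,\qquad Y(x)=\sum_{W_t\le x}W_td_t=xB(x)-\int_0^xB.$$

At $v_t=1\{W_t\le x\}$ the bias is $B(x)$, and the variance is at least $2\sum_{W_t\le x}(W_t/T+d_t)^2$. Therefore

[4] $$D(\delta_T)\le\nu_T(W>x)-\frac{2Y(x)}{K_T}-\frac{TB(x)^2}{2K_T}.$$

This also holds, trivially, if no $W_t$ is at most $x$. Fix $\eta>0$ and put $L=\eta/r$. Uniform integrability gives $\nu_T(W>L)=o(r)$.

In Regime I, $|Y(L)|\le2Lb_T=2\eta r$.

In Regime II we may suppose $D(\delta_T)\ge0$. Put $Y^*=\sup_{x\le L}|Y(x)|$. By [4] and Markov's inequality, $TB(x)^2\le C/x+4Y^*$ for $0<x\le L$. Hence $Y^*\le C\sqrt{L/T}+4L\sqrt{Y^*/T}$, which gives

$$Y^*\le C\left(\sqrt{L/T}+L^2/T\right)=C(\sqrt\eta+\eta^2)r.$$

In either regime, apply [4] at $x=L$, let $T\to\infty$, and then let $\eta\to0$. ∎

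## 4. Lower Bounds on Maximum Risk

The variances least favorable for bias take only two values. Those least favorable for risk lie on a curve $v_t=\exp\{sW_t-f(W_t)\}$. We choose $f$ so that the largest variance moves through the quantiles of $W$ as $s$ increases.

Let $\nu$ be a distribution as in Section 2, and let $q:[0,1]\to[0,\ell]$ be an absolutely continuous increasing bijection. For $w\ge0$ and $0\le s\le\ell$, define

$$f(w)=\int_0^wq(F(x))\,dx,\qquad f^*(s)=\sup_{w\ge0}\{sw-f(w)\},\qquad V_q(s)=f^*(s)-s\mu+\int f\,d\nu .$$

Note that $f^*\ge0$ and $|sw-f(w)|\le\ell w$.

**Lemma 2:** $\int_0^1V_q(q(u))\,du=\int_0^1\Gamma q'$.

**Proof:** Let $0<u<1$. The derivative of $q(u)w-f(w)$ is nonnegative below $Q(u)$ and nonpositive above it. Thus $f^*(q(u))=q(u)Q(u)-f(Q(u))$. The left side therefore equals $\int q(Q-\mu)=-\int q\Gamma'=\int\Gamma q'$. ∎

### 4.1. A Bound for Every Sample Size

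**Theorem 2:** For every design and every $b<\infty$,

[5] $$D_T(b)\le\sqrt{\frac{8G_Tb}{K_T}}+\frac{2\mu_Tb}{K_T}.$$

**Proof:** Apply the construction to $\nu_T$ with $q(u)=\ell u$. Here $f^*$ is Lipschitz and nondecreasing on $[0,\ell]$, with $f^*(0)=0$ and $f^*(\ell)=\ell\mu_T$.

Take $\beta=0$ and $v_t(s)=\exp\{sW_t-f(W_t)\}$, so that $\max v_t\le e^{f^*(s)}$. The Fisher information for $s$ is $TK_T/2$. By Jensen's inequality,

$$\theta'(s)=K_T\int e^{sw-f(w)}d\nu_T\ge K_Te^{f^*(s)-V_q(s)}.$$

Let $MB(\delta)\le b$, and let $B(s)$ be the bias of $\delta$ along the curve. The curve lies in the interior of an exponential family, so $B$ is smooth and the Cramér-Rao inequality applies. It gives

$$\sqrt{1-D(\delta)}\ge\frac{(\theta'+B')e^{-f^*}}{K_T}\ge1-V_q(s)+\frac{B'e^{-f^*}}{K_T}.$$

The function $k=Be^{-f^*}$ satisfies $|k|\le b$ and $B'e^{-f^*}=k'+k\,(f^*)'$. Averaging over $[0,\ell]$ and using Lemma 2, we get

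$$1-\sqrt{1-D(\delta)}\le\frac{\ell G_T}{4}+\frac{2b}{\ell K_T}+\frac{b\mu_T}{K_T}.$$

Take the infimum over $\ell>0$, and use $D\le2(1-\sqrt{1-D})$. ∎

### 4.2. A Bound for Larger Biases

Theorem 2 ignores the contribution of squared bias to the risk, which matters in Regime II. For nondecreasing $\gamma\in L^2(0,1)$, with almost everywhere derivative $\gamma'$, define

[6] $$\Phi(\gamma)=\int_0^1\left(4\sqrt{\frac{\Gamma\gamma'}{K}}-\frac{\kappa\gamma^2}{2K}\right)du,\qquad\Lambda(\alpha,\kappa)=\sup_{\gamma\text{ nondecreasing},\ |\gamma|\le\alpha}\Phi(\gamma).$$

The Cauchy-Schwarz inequality, with equality for $\gamma'$ proportional to $\Gamma$, gives

[7] $$\Lambda(1,0)=\sqrt{8G/K}.$$

If $\nu$ is a point mass, then $\Lambda=0$. Otherwise a small multiple of $2u-1$ shows that $\Lambda(\alpha,\kappa)>0$.

We need a dual form of [6] for $\kappa=1$. Let $\mathcal J$ consist of the absolutely continuous functions $J$ on $[0,1]$ which vanish at the ends, are positive inside, and have $J'\in L^2$. Let $\mathcal J_0$ be the convex subset on which $\int1/J<\infty$. It contains $J_0(u)=\{u(1-u)\}^{2/3}$. For any $\gamma\in L^2$, monotone or not, put

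$$\mathcal L(J,\gamma)=\int_0^1\left(\frac{2\Gamma}{J}-\frac{2\gamma J'+\gamma^2/2}{K}\right)du.$$

**Lemma 3:** $\Lambda(\alpha,1)=\inf_{J\in\mathcal J_0}\sup_{|\gamma|\le\alpha}\mathcal L(J,\gamma)<\infty$. Also, for every $J\in\mathcal J$,

[8] $$\Lambda(\infty,1)\le\int_0^1\left(\frac{2\Gamma}{J}+\frac{2J'^2}{K}\right)du.$$

**Proof:** Let $\gamma\in L^2$ be nondecreasing and let $J\in\mathcal J$. Near zero, $J(u)=O(\sqrt u)$ and $\gamma(u)=o(1/\sqrt u)$, and similarly near one. Integration by parts therefore gives

[9] $$\mathcal L(J,\gamma)=\int\frac{2\Gamma}{J}\,du+\frac2K\int J\,d\gamma-\frac1{2K}\int\gamma^2du.$$

Since $d\gamma\ge\gamma'du$, the arithmetic-geometric mean inequality yields $\mathcal L(J,\gamma)\ge\Phi(\gamma)$. As $-2\gamma J'-\gamma^2/2\le2J'^2$, this proves [8]. It also shows that $\Lambda(\alpha,1)\le\lambda^*<\infty$, where $\lambda^*$ is the inf-sup in the statement.

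For the converse we use the minimax theorem of Sion (1958). If a function is convex and lower semicontinuous on a compact convex set, and concave and upper semicontinuous on a second convex set, then its min-sup equals its sup-min.

The sets $\{\gamma:|\gamma|\le\alpha,\ \mathcal L(J,\gamma)\ge\lambda\}$, for $J\in\mathcal J_0$ and $\lambda<\lambda^*$, are closed, bounded and convex in $L^2$. They are therefore weakly compact. Sion's theorem, applied to the convex hull of finitely many $J$, shows that any finite number of them intersect. Hence a single $\gamma$ with $|\gamma|\le\alpha$ satisfies $\mathcal L(J,\gamma)\ge\lambda^*$ for all $J\in\mathcal J_0$.

Take $J=\eta J_0+\varphi$, where $\eta>0$ and $\varphi\ge0$ is smooth with compact support in $(0,1)$. Multiplying $\varphi$ by large constants shows that $\int\gamma\varphi'\le0$. Thus $\gamma$ has a nondecreasing version, and the right side of [9] is at least $\lambda^*$. By dominated convergence this remains true for bounded Borel $\varphi\ge0$ with compact support in $(0,1)$.

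Choose $\varphi=\min\{n,\sqrt{K\Gamma/\gamma'}\}$ on $[1/n,1-1/n]$, with value $n$ where $\gamma'=0$. Set $\varphi=0$ elsewhere, and also on a Lebesgue null set carrying the singular part of $d\gamma$. Letting $n\to\infty$ and then $\eta\to0$ gives $\lambda^*\le\Phi(\gamma)$. ∎

**Theorem 3:** Under (A1), in Regime II, $\limsup D_T(b_T)/r\le\Lambda(\alpha,1)$.

**Proof:** Fix $J\in\mathcal J_0$. Apply the construction to the limit $\nu$, with $q(u)=\int_0^u1/J$. Take $\beta=0$ and

$$v_t(s)=\exp\{r(sW_t-f(W_t))\}.$$

Since $r\max W_t\to0$, these variances tend uniformly to one, and $\max v_t^2\le1+2r(1+o(1))f^*(s)$.

Consider any $\delta$ with $MB(\delta)\le b_T$ and $D(\delta)=r\lambda\ge0$. Write its bias along the curve as $r^2g(s)$. Then $|g|\le\alpha_T$, where $\alpha_T\to\alpha$.

The information is $r^2TK_T/2$. Also $\theta'(s)=rK_TA(s)$, where

$$A(s)=\int e^{r(sw-f(w))}d\nu_T\ge1+r\left(s\mu-\int f\,d\nu+o(1)\right).$$

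The Cramér-Rao inequality, with $Tr^3=1$ and $x^2\ge2x-1$, gives

$$(1-r\lambda)\max_tv_t^2\ge\left(A+\frac{rg'}{K_T}\right)^2+\frac{rg^2}{2K_T}\ge2A-1+r\,\frac{2g'+g^2/2}{K_T}.$$

Therefore, uniformly in $\delta$ and in $0<s<\ell$,

$$\lambda\le2V_q(s)-\frac{2g'(s)+g(s)^2/2}{K_T}+o(1)\{1+f^*(s)\}.$$

Put $s=q(u)$ and $\gamma=-g\circ q$, and integrate over $u$. We have $\int g'(q)\,du=-\int\gamma'J=\int\gamma J'$. By Lemma 2, $f^*\circ q$ is integrable, and

$$\lambda\le\int\frac{2\Gamma}{J}+\frac1{K_T}\int\max_{|a|\le\alpha_T}\left(-2aJ'-a^2/2\right)du+o(1).$$

The last integrand lies between $0$ and $2J'^2$. The right side therefore converges to $\sup_{|\gamma|\le\alpha}\mathcal L(J,\gamma)$. Now apply Lemma 3. ∎

## 5. Estimators Which Attain the Bounds

We add a small nonlinear correction to $\hat\theta$. The observations are grouped by the size of $W_t$, and the correction compares fourth powers of residuals across groups. Near homoskedasticity it is negatively correlated with $\hat\theta$, and so reduces the risk. Away from homoskedasticity, the term $c(v)$ in [3] already supplies the saving.

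**Theorem 4:** Assume (A1), (A2) and either regime, and let $\lambda<\Lambda(\alpha,\kappa)$. There are scale equivariant functions $\delta_T$ of the OLS residuals such that $MB(\delta_T)\le b_T$ for large $T$, and $\liminf D(\delta_T)/r\ge\lambda$.

**Proof:** If $\lambda\le0$, use $\hat\theta$. Suppose therefore that $0<\lambda<\lambda_1<\Lambda(\alpha,\kappa)$. Choose a nondecreasing $\gamma$ with $|\gamma|\le\alpha$ and $\Phi(\gamma)>\lambda_1$. By truncation and monotone convergence, we may assume $|\gamma|\le\alpha_0$ for some finite $\alpha_0<\alpha$.

Partition a long interval $[0,L]$ into short intervals whose positive endpoints are not atoms of $\nu$. Keep those of positive mass, and call them $I_1,\dots,I_k$. Let $n_j=\nu(I_j)$, and let $m_j$ be the conditional mean of $\nu$ on $I_j$.

Consider the distribution with masses proportional to $n_j$ at the points $m_j$, and let $\tilde\Gamma$ be $\sum n_j$ times its function $\Gamma$. As $L$ grows and the mesh shrinks, this distribution and its mean converge to $\nu$ and $\mu$, so $\tilde\Gamma\to\Gamma$. By Fatou's lemma we can fix a partition for which

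[10] $$\int_0^1\left(4\sqrt{\tilde\Gamma\gamma'/K}-\frac{\kappa\gamma^2}{2K}\right)du>\lambda_1 .$$

Necessarily $k\ge2$. Write $m=(m_1,\dots,m_k)$, and for $x\in\mathbb R^k$ put

$$V(x)=2\sum_jn_j\left(\max_ix_i-x_j\right).$$

The shape of the correction is supplied by the following lemma.

**Lemma 4:** There are smooth functions $g^\sigma(x)$, for $x\in\mathbb R^k$ and $\sigma\in[0,\infty)^k$, with the following properties, where $g=g^0$.

(a) $|g|\le\alpha_0$, and $2m'\nabla g+\kappa g^2/2\le K(V-\lambda)$ everywhere.

(b) Each $g^\sigma$ is unchanged when a constant is added to all coordinates of $x$.

(c) For bounded $\sigma$, the function $g^\sigma(x)$ and each of its derivatives in $(x,\sigma)$ are bounded.

(d) $Eg^\sigma(x+\zeta)=g(x)$ when $\zeta\sim N(0,\operatorname{diag}\sigma)$.

**Proof of Lemma 4:** We first work on a single line $x+sm$. There $V$ is convex in $s$ and tends to infinity at both ends. The set where $V<\lambda_1+\kappa\alpha_0^2/(2K)$ is thus empty or a bounded interval $(s_0,s_1)$. If it is empty, take $g=\alpha_0$ on this line. Otherwise solve

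[11] $$2g'+\kappa g^2/2=K(V-\lambda_1),\qquad g(s_0)=\alpha_0.$$

Inside the interval, $g'<0$ whenever $g\ge\alpha_0$. Hence $g\le\alpha_0$.

Suppose that $g$ reaches $-\alpha_0$ at some $s_2\le s_1$. Let $\pi$ be the probability density on $[s_0,s_2]$ with $\pi'=\kappa g\pi/2$. Let $q$ be its quantile function and put $J=\pi\circ q$, so that $q'=1/J$ and $J'=\kappa g(q)/2$. Multiplying [11] by $\pi$ and integrating by parts gives

$$K\lambda_1=K\int V\pi\,ds+2\alpha_0\{J(0)+J(1)\}+\frac\kappa2\int_0^1g(q)^2du.$$

Let $j(u)$ be the index of the $u$-th quantile of the discrete distribution above. At $s=q(u)$, bound the maximum in $V$ below by the coordinate $x_{j(u)}+q(u)m_{j(u)}$. On integrating over $u$, the terms in $x$ cancel. As in Lemma 2, what remains is

$$\int V\pi\,ds\ge2\int\tilde\Gamma/J.$$

Next,

$$2\int\gamma'J\le2\int J\,d\gamma\le2\alpha_0\{J(0)+J(1)\}-\kappa\int\gamma\,g(q),$$

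and $-\gamma\,g(q)\le\{\gamma^2+g(q)^2\}/2$. Together these give

$$\lambda_1\ge\int_0^1\left(\frac{2\tilde\Gamma}{J}+\frac{2\gamma'J}{K}-\frac{\kappa\gamma^2}{2K}\right)du,$$

which contradicts [10] by the arithmetic-geometric mean inequality.

So the solution exists on $[s_0,s_1]$ and stays in $[-\alpha_0,\alpha_0]$. Extend it continuously by constants. It then satisfies $2g'+\kappa g^2/2\le K(V-\lambda_1)$ almost everywhere on the line, with a Lipschitz constant that does not depend on the line.

Now write $x=x_\perp+sm+a\mathbf 1$, with $x_\perp$ orthogonal to $m$ and $\mathbf 1$. Divide the range of $x_\perp$ into small cubes. Define $\bar g(x)$ as the value at $s$ of the solution for the line through the center of the cube containing $x_\perp$. The function $V$ is Lipschitz and does not depend on $a$. For small enough cubes, $\bar g$ therefore satisfies the differential inequality in the direction $m$ almost everywhere, with $(\lambda+\lambda_1)/2$ in place of $\lambda_1$.

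Let $\phi$ be an even probability density whose Fourier transform $\hat\phi$ is smooth and has compact support. Put $g=\bar g*\phi$. If $\phi$ is scaled to be sufficiently concentrated, (a) follows from Jensen's inequality and the Lipschitz property of $V$.

Finally put $g^\sigma=\bar g*\phi^\sigma$, where $\phi^\sigma$ has Fourier transform $\hat\phi(\omega)\exp(\frac12\sum\sigma_j\omega_j^2)$. This is a deconvolution kernel, as in Stefanski and Carroll (1990). It is a Schwartz function depending smoothly on $\sigma$, and its convolution with $N(0,\operatorname{diag}\sigma)$ is $\phi$. Properties (b), (c) and (d) follow. ∎

**Definition of the estimator.** For each $j$, let $a_{jt}$ be weights proportional to $W_t^21\{W_t\in I_j\}$, and let $\tilde a_{jt}$ be weights proportional to $a_{jt}^2$. Normalize both sets to sum to one over $t$. Since $I_j$ is bounded and $\sum_ta_{jt}^2\ge1/T$, both are at most $C\min(1,W_t^2)/T$. Put

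$$S_j=\sum_ta_{jt}v_t^2,\qquad P_j=\sum_t\tilde a_{jt}v_t^4,\qquad\hat S_j=\frac13\sum_ta_{jt}e_t^4,\qquad\hat P_j=\frac1{105}\sum_t\tilde a_{jt}e_t^8,$$

$$\xi_j=\tfrac12\log S_j,\qquad\sigma_j=\rho_j\frac{P_j}{S_j^2},\qquad\rho_j=\frac{8T}{3}\sum_ta_{jt}^2=O(1).$$

Fix a smooth function $\chi_0$ with values in $[0,1]$, equal to one near $1$ and to zero outside $[1/2,2]$. Define

$$\chi=\prod_j\chi_0(S_j/S_1)\,\chi_0(P_j/S_j^2),\qquad\Psi=\sqrt{S_1}\;\chi\;g^{\tau_T^2\sigma}(\xi/r),$$

with $\Psi=0$ if some $S_j=0$. A hat on any of these quantities means that $(S,P)$ is replaced by $(\hat S,\hat P)$. The estimator is

[12] $$\delta_T=\hat\theta+r^2\hat\Psi .$$

It depends on the data only through $e$, and it is scale equivariant by (b). We may therefore assume $\max v_t=1$. By (c), $|\hat\Psi|\le C\hat S_1^{1/2}$, so all moments of $\hat\Psi$ are bounded.

To pass from residuals to errors we need one more lemma.

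**Lemma 5:** Let $0\le a_t\le C\min(1,W_t^2)/T$ and $i\in\{4,8\}$. Uniformly over $\max v_t=1$, the sum $R=\sum a_t(e_t^i-\varepsilon_t^i)$ has $L^2$ norm $o(T^{-1/2})$.

**Proof of Lemma 5:** We have $\operatorname{Var}e_t=(1-2h_t)v_t+\sum_sH_{ts}^2v_s$, which is within $2h_t$ of $v_t$. Hence $|ER|\le C\sum a_th_t=o(T^{-1/2})$ by (A2).

With powers taken entrywise, the gradient of $R$ in $\varepsilon$ is

$$iM\{a\circ(e^{i-1}-\varepsilon^{i-1})\}-iH(a\circ\varepsilon^{i-1}).$$

The difference $e_t-\varepsilon_t$ is normal with variance at most $h_t$. The variables $\varepsilon_t^{i-1}$ are independent with mean zero. Each of the two terms therefore has expected squared norm at most $C\sum a_t^2h_t=o(T^{-3/2})$. As $v_t\le1$, the Gaussian Poincaré inequality bounds $\operatorname{Var}R$ by the expected squared norm of the gradient. ∎

In particular, $(\hat S,\hat P)-(S,P)$ is $O(T^{-1/2})$ in $L^2$.

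To obtain bounds that are uniform in $v$, consider an arbitrary sequence of variance vectors with $\max v_t=1$. It suffices to show that every subsequence has a further subsequence along which the bounds hold. We may thus assume that $S$, $P$, $\rho$ and $c(v)$ converge, and that $\tau_T\to\tau$.

**The bias.** If some $S_j\to0$, then either $\hat S_1\to0$ or $\hat\chi\to0$ in probability. Hence $E\hat\Psi\to0$.

Otherwise put $\zeta_T=\sqrt T(\hat\xi-\xi)$. We have $\operatorname{Var}(\varepsilon_t^4/3)=32v_t^4/3$, and the groups are disjoint. Lemma 5, the central limit theorem and the delta method give

$$\zeta_T\Rightarrow\zeta\sim N(0,\operatorname{diag}(\lim\sigma)).$$

Now $\hat\xi/r=\xi/r+\tau_T\zeta_T$. By (c), the translates of $g^\sigma$ are uniformly bounded and uniformly Lipschitz. So (d) gives

$$E\hat\Psi-\sqrt{S_1}\,\chi\,g(\xi/r)\to0,$$

whether or not $\xi/r$ converges.

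In both cases $\limsup|E\hat\Psi|\le\alpha_0<\alpha$. Since $\hat\theta$ is unbiased and $b_T/r^2\to\alpha$, it follows that $MB(\delta_T)\le b_T$ for large $T$.

**The risk.** Put $N_T=\sqrt T(\hat\theta-\theta)$ and $Y_T=(\hat\Psi-\Psi)/\tau_T$. By [3] and [12],

[13] $$\frac{T}{2K_T}E(\delta_T-\theta)^2=1-c(v)+\frac r{K_T}\left(EN_TY_T+\frac{Tr^3}{2}E\hat\Psi^2\right)+o(r).$$

We must show that this is at most $1-r\lambda+o(r)$.

Suppose first that $c(v)$ has a positive limit. The correction $r^2\hat\Psi$ has $L^2$ norm $o(T^{-1/2})$. The left side of [13] is then $1-c(v)+o(1)$, which suffices.

Suppose now that $c(v)\to0$. We have

[14] $$c(v)\ge\sum_j\nu_T(I_j)(1-S_j),\qquad0\le1-P_j\le C(1-S_j).$$

Thus all $S_j$ and $P_j$ tend to one. In a fixed neighborhood of this limit, $\chi=1$ and the gradient of $\Psi$ in $(S,P)$ is $O(1/r)$. Outside that neighborhood we can use $|\hat\Psi|\le C\hat S_1^{1/2}$. In either case

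$$|\hat\Psi-\Psi|\le(C/r)\,\|(\hat S,\hat P)-(S,P)\|,$$

so $Y_T$ is bounded in $L^2$. The centered Gaussian quadratic form $N_T$ has bounded variance, and so is bounded in $L^4$. Hence $N_TY_T$ is uniformly integrable, and the bracket in [13] is bounded. If $c(v)/r\to\infty$, we are done.

In the remaining case we may assume that $c(v)/r$ is bounded. By [14], we may then assume that $\xi/r\to x$. Since every $x_j\le0$,

[15] $$\liminf c(v)/r\ge-2\sum_jn_jx_j\ge V(x).$$

By Lemmas 1 and 5 and the Lindeberg theorem, $(N_T,\zeta_T)$ converges to a centered normal vector $(N,\zeta)$. Since $\operatorname{Cov}(\varepsilon_t^2,\varepsilon_t^4/3)=4v_t^3$,

$$\operatorname{Cov}(N,\zeta_j)=\lim\frac{2}{S_j}\sum_ta_{jt}W_tv_t^3=2m_j.$$

With probability tending to one, $\hat\chi=1$. Replacing $\hat\sigma$ and the factor $\hat S_1^{1/2}$ by $\sigma$ and $S_1^{1/2}$ changes $\hat\Psi$ by $O_p(T^{-1/2})$, and so changes $Y_T$ by $O_p(r)$. Writing $\sigma$ for its limit, we conclude that $(N_T,Y_T)\Rightarrow(N,Y)$, where

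$$Y=\frac{g^{\tau^2\sigma}(x+\tau\zeta)-g^{\tau^2\sigma}(x)}{\tau}\quad\text{if }\tau>0,\qquad Y=\zeta'\nabla g(x)\quad\text{if }\tau=0.$$

In both cases, Gaussian integration by parts and (d) give $ENY=2m'\nabla g(x)$.

Also $Tr^3E\hat\Psi^2\to\kappa g(x)^2$. This is immediate if $\kappa=0$. If $\kappa=1$, then $\tau=0$ and $\hat\Psi\to g(x)$ in probability.

By (a), the limit of the bracket in [13] is therefore at most $K(V(x)-\lambda)$. Together with [15], this gives the required bound and proves Theorem 4. ∎

## 6. Evaluation of Relative Performance

Theorems 2, 3 and 4, together with [7], determine the leading term of the best saving.

**Theorem 5:** Assume (A1) and (A2). In Regime I,

$$D_T(b_T)/\sqrt{b_T}\to\sqrt{8G/K}.$$

In Regime II,

$$T^{1/3}D_T(b_T)\to\Lambda(\alpha,1).$$

In particular,

[16] $$\inf_\delta MR(\delta)=\frac{2K_T}{T}\left[1-\Lambda(\infty,1)\,T^{-1/3}+o(T^{-1/3})\right].$$

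The limits are positive unless $\nu$ is a point mass.

By Theorem 1, a positive fraction of a positive limit is available only to estimators which are not quadratic. By Theorem 2, a saving of order $T^{-1/3}$ requires a maximum bias of order at least $T^{-2/3}$. This is much larger than the bias of the uncorrected Eicker-White estimator in a simple regression.

### 6.1. A Normal Regressor

Take a constant and one i.i.d. normal regressor. Almost surely, $K=3$ and $\nu=\chi^2_5$, whose Gini mean difference is $G=32/(3\pi)$. The bias formula of Ahmed and Zaman gives, for standard normal $Z$,

$$T\cdot MB(\delta_{a^*})\to E(1+5Z^2-2Z^4)^+=2.175\ldots$$

This is the value of their formula [13] at $a=4$; their text reports 3.67.

Section 3 shows that $D(\delta_{a^*})=o(T^{-1/2})$. Theorem 5 shows that the best saving at the same maximum bias satisfies

$$\sqrt T\,D_T\big(MB(\delta_{a^*})\big)\to\frac{16}{3}\sqrt{\frac{2.175\ldots}{\pi}}\approx4.44.$$

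Taking $b_T$ to be a fixed fraction of $MB(\delta_{a^*})$ gives, for large $T$, an estimator which is better on both criteria.

The constant in [16] can be located closely. If $\psi$ is the $\chi^2_5$ density, then $\Gamma(F(w))=2w\psi(w)$. Use $\gamma(F(w))=a(\sqrt w-E\sqrt W)$ in [6], and $J(F(w))=aw^{3/4}\psi(w)$ in [8]. Optimizing each over $a$ gives

$$3\left[\frac{2(EW^{1/4})^4}{3\operatorname{Var}\sqrt W}\right]^{1/3}\le\Lambda(\infty,1)\le3\left[\frac{11}{2}\,EW^{-1/2}\,(EW^{1/4})^2\right]^{1/3}.$$

Here $EW^{1/4}\approx1.43881$, $EW^{-1/2}\approx0.53192$ and $\operatorname{Var}\sqrt W\approx0.47293$. Hence

$$5.46<\Lambda(\infty,1)<5.47.$$

### 6.2. The Three-Valued Regressor

In the computable case of Ahmed and Zaman, $n=T/K$ observations have $z_t=\pm\sqrt K$ and the rest have $z_t=0$. Then $G_T=0$ and $\mu_T=K$, so Theorem 2 gives $D_T(b)\le2b$.

Even unlimited bias helps very little. Take $\beta=0$, give the $n$ observations a common variance, and give the others variance zero. The problem becomes that of estimating the variance of $n$ centered normal observations under relative squared error. Its minimax risk is $2/(n+2)$ (Hodges and Lehmann, 1951). Thus

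$$D_T(\infty)\le\frac{2}{n+2}\le\frac{2K}{T}.$$

For fixed $K$, the estimator $\delta_{a^*}$ is therefore minimax up to a factor $1+O(1/T)$.

With $K=3$, this design and the normal design have the same limiting correction $a^*=4$ and the same first-order risk. Yet the room for improvement is $O(1/T)$ in one and of order $T^{-1/3}$ in the other.

## 7. Conclusions

In a simple regression, the sample size and the kurtosis determine the best rescaling of Eicker-White and its first-order maximum risk. They do not determine how far that estimator can be improved. Under (A1) and (A2), this depends on a Gini mean difference when the permitted bias is small, and on the Lorenz curve when it is large. A positive fraction of the improvement is available only outside the class of quadratic estimators.

Our results concern normal errors and the worst-case criteria [1]. They say nothing about the coverage of confidence intervals. The bound [5] holds at every sample size, but attainment is asymptotic, and the size of the constants in Section 6.1 suggests that higher-order terms matter in moderate samples. Like $\hat\theta$, the estimator [12] can be negative. Truncating it at zero cannot increase its risk, but may change its bias.

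One range remains open. For $b_T=o(1/T)$, Theorem 2 shows that the saving is at most $o(T^{-1/2})$, but we have not determined its exact order.
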